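# About the Limits of Robust Estimation in Models with Replications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample consists of independent groups. An adversary may replace $r$ whole groups and $s$ further single observations. For any model with a finite covering number, we determine which error bounds for a real parameter, as functions of $(r,s)$, one estimator can guarantee with probability $1-e^{-t}$. The necessary and the sufficient condition differ by factors arbitrarily close to one in $r$, $s$ and $t$, by additive constants in $r$ and $t$, and by a logarithmic covering term in $t$. For independent replications, a likelihood ratio censored twice is optimal up to absolute constants in these quantities. In binary regression with a fixed design and bounded logits, grouped or not, it loses nothing. For a common success probability and many large groups, the exact factor in maximum bias paid for not knowing $(r,s)$ is $\sup_u L(u)/L(u/2)$, where $L$ is the limiting Lorenz curve of the group sizes, assumed continuous and positive.

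Mathematics Subject Classification: Primary 62F35; Secondary 62C20, 62J12.

Keywords: Breakdown point, Replications, Logistic regression, Censored likelihood ratio, Minimax estimation, Lorenz curve.

## 1 Introduction

Vandev and Neykov (1998) used $d$-fullness to study the breakdown point of trimmed likelihood estimators. In grouped binary regression they had to count a whole group as one observation, and they could not treat ungrouped responses. They closed with an objection to their own solution: the groups that survive trimming may contain only a small part of the data. Müller and Neykov (2003) extended the breakdown results to general designs, again with a single unit of contamination.

Replicated data have two such units. A whole batch may be spoiled, or a single response may be misrecorded. When the groups have unequal sizes, a majority of the groups need not hold a majority of the observations. We ask how well one estimator can cope with both kinds of error, and whether the defect noticed by Vandev and Neykov belongs to trimming or to the problem itself.

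For one unit of contamination, Huber (1965, 1968) found exactly minimax tests and location estimators by censoring the likelihood ratio. Vallinayagam, Pensia and Jog (2026) study the sample complexity of robust tests. The estimators of Birgé (2006) and Baraud, Birgé and Sart (2017) apply to general models, with Hellinger risk bounds up to constants. Awasthi et al. (2022) obtained nearly optimal rates for iterated trimming in binomial regression with equal groups and a sub-Gaussian design.

Two kinds of contamination occur together in Qiao and Valiant (2018), for equal batches from a discrete distribution, and in Nietert, Goldfeld and Shafiee (2024), for identically distributed vectors. Tian, Li and Avella Medina (2026) treat contaminated and heterogeneous tasks. These papers concern rates in particular classes of models. Here the model and the group sizes are general, and we describe the whole trade-off between the two kinds of protection:

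- for independent groups and a finite covering number, an error bound for a real parameter is attainable essentially if and only if it satisfies one two-point inequality; Theorem 1 states the slack;
- for independent replications, it suffices, up to absolute constants, to censor the log-likelihood ratio of each observation and then the sum in each group (Theorem 2);
- in binary regression with bounded logits this censoring loses nothing, for any monotone link and any fixed design, including ungrouped data (Theorem 3);
- for a common success probability and many large groups, the conflict between the two majorities is unavoidable, and the Lorenz curve of the group sizes gives its exact asymptotic cost (Theorem 4).

Several ideas are borrowed. Building estimators from tests on a net goes back to Le Cam (1973) and Birgé. Two-point moduli were used for robustness by Donoho and Liu (1988) and for adaptation by Cai and Low (2005), and intersecting intervals is the device of Lepski (1990). For identically distributed data, asymptotic exponents combining entropy and transport appear in Barni and Tondi (2016), Yu (2023) and Chan, Van Parys and Bennouna (2024). Our Lemma 1 is a duality of the type studied by Liero, Mielke and Savaré (2018). The main new steps are the finite sample converse in Lemma 2, the optimality of double censoring, and the Lorenz formula.

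In the regression examples the covariates and group sizes are free of errors, as in Müller (1995). The estimators serve to locate the limits, and we make no claim about fast computation.

Section 2 contains the definitions and the general theorem. Sections 3 and 4 treat independent replications and binary regression, and Section 5 compares the two majorities. The lemmas and Theorems 2–4 are proved in Section 6.

## 2 Definition of contamination and attainable accuracy

Let $Y_1,\dots,Y_m$ be independent groups. The group $Y_i$ has $n_i$ entries in a Polish space and has law $P_{\theta,i}$, $\theta\in\Theta$. Put $n=\sum n_i$ and $P_\theta=\bigotimes_i P_{\theta,i}$. Let $h(y_i,y_i')$ be the number of entries in which two groups differ. We wish to estimate a real parameter $g(\theta)$.

The entries of a group may be dependent. Thus the setting also covers the mixture of casewise and cellwise outliers discussed by Hubert, Raymaekers and Rousseeuw (2026).

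**Definition 1.** A sample $z$ is an $(r,s)$-contamination of $y$ if there is a set $I$ of at most $r$ groups such that $\sum_{i\notin I}h(y_i,z_i)\le s$. A *budget* is a pair of integers $b=(r,s)$ with $0\le r\le m$ and $0\le s\le n$.

If $y'$ is a $(b+b')$-contamination of $y$, then some $z$ is both a $b$-contamination of $y$ and a $b'$-contamination of $y'$. To find it, divide the changed groups and entries between the two budgets.

**Definition 2.** A function $\rho(\theta,b)\in[0,\infty]$ is *attainable at level* $t>0$ if there is one estimator $T$ with the following property. For every $\theta$ and $b$, on an event of $P_\theta$-probability at least $1-e^{-t}$,
$$|T(z)-g(\theta)|\le\rho(\theta,b)\quad\text{for all $b$-contaminations $z$ of }Y.$$

The adversary therefore sees the data, and the estimator is not told the budget.

**Definition 3.** Consider random triples $(U_i,U_i',G_i)$, $i=1,\dots,m$, where $U_i,U_i'$ are groups with arbitrary laws $Q_i,Q_i'$ and $G_i\in\{0,1\}$. For real $R,S\ge0$, the *separation* $D(\theta,\theta';R,S)$ is the infimum of
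$$\max\Big\{\sum_i \mathrm{KL}(Q_i\|P_{\theta,i}),\ \sum_i \mathrm{KL}(Q_i'\|P_{\theta',i})\Big\}$$
over all such triples with
$$\sum_i EG_i\le R,\qquad \sum_i E(1-G_i)h(U_i,U_i')\le S .$$
Here KL is the Kullback–Leibler divergence and $\inf\emptyset=\infty$.

This is a convex problem in which the groups interact only through four sums. The event $G_i=1$ stands for the replacement of group $i$.

Fix $0<\tau\le1$. We assume that $\Theta$ can be divided into finitely many cells with centres $\theta_1,\dots,\theta_K$ such that, for $\theta$ in cell $j$, the laws $P_\theta$ and $P_{\theta_j}$ are equivalent and
$$E_P(dP/dP')^{1/\tau}\le e^{1/\tau}\quad\text{for both orderings $(P,P')$ of }P_\theta,P_{\theta_j}. \tag{1}$$
For example, $\log K=O(p\log(2n/\tau))$ in normal regression with known variance and with covariates and coefficients in fixed balls of $R^p$.

The decisive inequality is
$$|g(\theta)-g(\theta')|\le\rho(\theta,b)+\rho(\theta',b'),\qquad b=(r,s),\ b'=(r',s'). \tag{2}$$

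**Theorem 1.** Put $\kappa=500\tau^{-3}$ and $t^+=(1+\tau)^2t+2\log(9Kn^2)+3$.

(i) If (2) holds whenever $D(\theta,\theta';r+r',s+s')\le t^+$, then $\rho$ is attainable at level $t$.

(ii) If $\rho$ is attainable at level $t$, then (2) holds whenever $r+r'\ge\kappa$ and
$$D\Big(\theta,\theta';\frac{r+r'-\kappa}{1+\tau},\frac{s+s'}{1+\tau}\Big)\le\frac{t-\kappa}{1+\tau}.$$
It also holds, for all budgets, whenever $D\big(\theta,\theta';\frac{r+r'}4,\frac{s+s'}4\big)\le \frac t4-1$.

The proof uses two lemmas. For $\lambda,\mu\ge0$, call a Borel statistic $\psi(y)=\sum_i\psi_i(y_i)$ *$(\lambda,\mu)$-stable* if
$$|\psi_i(y_i)-\psi_i(y_i')|\le\min\{\mu,\lambda h(y_i,y_i')\}\quad\text{for all } i,\ y_i,\ y_i'.$$
An $(r,s)$-contamination changes such a statistic by at most $\mu r+\lambda s$. For $0<\alpha<1$ and $\alpha'=1-\alpha$, put
$$\Gamma_\alpha(\psi)=-\alpha\log E_\theta e^{\psi/\alpha}-\alpha'\log E_{\theta'}e^{-\psi/\alpha'}.$$

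**Lemma 1.** The infimum defining $D$ is attained when it is finite, and
$$D(\theta,\theta';R,S)=\sup\{\Gamma_\alpha(\psi)-\mu R-\lambda S\}, \tag{3}$$
where the supremum is over $\alpha,\lambda,\mu$ and all $(\lambda,\mu)$-stable $\psi$.

**Lemma 2.** Let $D(\theta,\theta';R,S)\le t_0$, and let $\mathcal E,\mathcal E'$ be events with $P_\theta(\mathcal E),P_{\theta'}(\mathcal E')\ge1-e^{-t}$. Then some $y'\in\mathcal E'$ is an $(R^*,S^*)$-contamination of some $y\in\mathcal E$ in each of the following cases:

(a) $R^*=(1+\tau)R+\kappa$, $S^*=(1+\tau)S$ and $t\ge(1+\tau)t_0+\kappa$;

(b) $R^*=4R$, $S^*=4S$ and $t\ge4t_0+4$.

**Proof of Theorem 1.** (i) Apply the variational inequality $E_Qf\le \mathrm{KL}(Q\|P)+\log E_Pe^f$ to $f=\tau^{-1}\log(dP/dP')$. For the pairs in (1) and every $Q$ it gives
$$\mathrm{KL}(Q\|P')\le(1+\tau)\mathrm{KL}(Q\|P)+1. \tag{4}$$

Put $u=(1+\tau)t+1+\log(9Kn^2)$. Consider each pair $j<j'$ and all integers $0\le R\le2m$, $0\le S\le2n$ with $D(\theta_j,\theta_{j'};R,S)>u$. By Lemma 1, choose $\alpha,\lambda,\mu,\psi$ with $\Gamma_\alpha(\psi)>u+\mu R+\lambda S$. Set
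$$c=\alpha\big(u+\log E_{\theta_j}e^{\psi/\alpha}\big),\qquad c'=-\alpha'\big(u+\log E_{\theta_{j'}}e^{-\psi/\alpha'}\big).$$
Markov's inequality and the choice of $\psi$ give
$$P_{\theta_j}(\psi>c)\le e^{-u},\qquad P_{\theta_{j'}}(\psi<c')\le e^{-u},\qquad c'-c>\mu R+\lambda S. \tag{5}$$
At a budget $(r,s)$, this test requires $\psi(z)\le c+\mu r+\lambda s$ of cell $j$, and $\psi(z)\ge c'-\mu r-\lambda s$ of cell $j'$. Call $(\theta,b)$ *accepted* at $z$ if the cell of $\theta$ meets the requirements of all its tests at budget $b$.

Suppose that $(\theta,b)$ and $(\theta',b')$ are accepted, with cells $j$ and $j'$. Then $D(\theta_j,\theta_{j'};b+b')\le u$. This is trivial if $j=j'$. Otherwise the test belonging to $(R,S)=b+b'$ would contradict the last inequality in (5). Applying (4) to product laws gives $D(\theta,\theta';b+b')\le(1+\tau)u+1\le t^+$, so (2) holds.

Hence the intervals $g(\theta)\pm\rho(\theta,b)$ of the accepted pairs intersect two by two. They all contain
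$$T(z)=\sup\{g(\theta)-\rho(\theta,b):\ (\theta,b)\text{ accepted},\ \rho(\theta,b)<\infty\},$$
where we put $T(z)=0$ if the set is empty. This estimator depends on finitely many tests and is measurable.

Let $\theta$ lie in cell $j$. Let $F$ be the event that the clean sample violates a requirement of this cell at budget $(0,0)$. The cell has at most $9Kn^2$ tests, so $\log(1/P_{\theta_j}(F))\ge(1+\tau)t+1$. If $P_\theta(F)>0$, then (4) with $Q=P_\theta(\cdot\mid F)$ gives
$$\log\frac1{P_{\theta_j}(F)}\le \mathrm{KL}(Q\|P_{\theta_j})\le(1+\tau)\log\frac1{P_\theta(F)}+1 .$$
Thus $P_\theta(F)\le e^{-t}$. Outside $F$, stability shows that $(\theta,b)$ is accepted at every $b$-contamination of $Y$, for all $b$ at once.

(ii) Apply Lemma 2 to the events of Definition 2 for $(\theta,b)$ and $(\theta',b')$. We obtain a sample $z$ that is a $b$-contamination of a point of the first event and a $b'$-contamination of a point of the second. The triangle inequality through $T(z)$ gives (2). **Q.E.D.**

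**Remark 1.** (i) Suppose that $r+r'\to\infty$, $t\to\infty$ and $\log(Kn)=o(t)$ for each fixed $\tau$. Then the two conditions differ only by factors $1+o(1)$ in the budgets and the level. For smaller $t$ the covering term is a loss in the theorem.

(ii) Let $\omega(R,S)$ be the supremum of $|g(\theta)-g(\theta')|$ over the pairs with $D(\theta,\theta';R,S)\le t^+$. For one known budget, the theorem gives the error $\omega(2r,2s)/2$ and shows that it is minimax up to the stated slack.

(iii) On any totally ordered family of budgets, $\rho=\omega(2r,2s)$ satisfies (2). So if only groups are contaminated, ignorance of $r$ costs at most a factor two in this bound, also at $r=0$. Protection against bad groups does not by itself force us to waste the large groups.

## 3 Independent replications and the twice censored likelihood ratio

Assume now that the entries within each group are independent under every $\theta$. Fix $\theta,\theta'$, and let $\ell_{ij}$ be the log-likelihood ratio of $\theta'$ to $\theta$ for entry $j$ of group $i$. Infinite values are allowed. Write $[x]_J$ for $x$ censored to the compact interval $J$.

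**Definition 4.** A statistic is *twice censored* if, up to additive constants,
$$\psi_i(y_i)=a_i\Big[\sum_j[\ell_{ij}(y_{ij})]_{J_{ij}}\Big]_{J_i},\qquad a_i\ge0 .$$

For a bounded function $f$ of the data, put $\Gamma(f)=-\log E_\theta e^f-\log E_{\theta'}e^{-f}$. Define
$$H_i(c)=\sum_j\ \max_{-c\le v\le0}\Gamma\big([\ell_{ij}/2]_{[v,v+c]}\big),$$
which involves only Huber's statistics for single observations. For $0<\lambda\le\mu$ put
$$\Phi_i(\lambda,\mu)=\sup_{c\ge\lambda}\ \min\Big\{\frac\lambda cH_i(c),\ \mu\sqrt{H_i(c)},\ \mu\Big\},$$
$$\tilde D(\theta,\theta';R,S)=\sup_{0<\lambda\le\mu}\Big\{\sum_i\Phi_i(\lambda,\mu)-\mu R-\lambda S\Big\}.$$

**Theorem 2.** There is an absolute constant $C$ such that, in every model with independent entries,
$$C^{-1}\tilde D(\theta,\theta';CR,CS)\le D(\theta,\theta';R,S)\le C\tilde D(\theta,\theta';R/C,S/C).$$
Under (1), if (2) holds whenever $D(\theta,\theta';C(r+r'),C(s+s'))\le Ct^+$, then $\rho$ is attained at level $t$ by an estimator built from twice censored statistics only.

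The constant does not depend on the distributions or on the group sizes. The inner censoring level is the $c$ selected by the formula for $\Phi_i$, and it may differ from group to group.

## 4 The grouped binary regression

Let $y_i$ now denote the number of successes in $n_i$ independent trials with probability $\pi_i=F(x_i^T\beta)$, where $F$ is nondecreasing and $x_i\in R^p$. Put $\eta_i=\log(\pi_i/(1-\pi_i))$. Let $\Theta\subset R^p$ be any set on which all $|\eta_i|\le M$, with $M\ge1$. We require neither general position nor $0<y_i<n_i$, and $n_i=1$ is allowed.

**Theorem 3.** In this model (1) holds for every $\tau$ with $K\le(5Mmn)^p$. The supremum in (3) is unchanged if it is restricted to the statistics
$$\psi_i(y_i)=[a_i(y_i-c_i)]_{[0,\mu]},\qquad a_i=[\alpha\alpha'(\eta_i'-\eta_i)]_{[-\lambda,\lambda]}, \tag{6}$$
with real $c_i$. Hence Theorem 1(i) holds, with no further loss, for an estimator built from these statistics.

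The two bounds in (6) have separate tasks. The bound on the slope protects against single trials, and the bound on the range protects against groups.

**Remark 2.** Suppose that the probabilities lie in a fixed compact subinterval of $(0,1)$, and put $\Delta_i=|\pi_i-\pi_i'|$. For one trial $y$ with $\pi_i'>\pi_i$ and for $a\ge0$, we have $a\Delta_i-a^2/4\le\Gamma(ay)\le a\Delta_i$, and $\sup_a\Gamma(ay)=O(\Delta_i^2)$. So $H_i(c)$ has order $n_i\Delta_i\min(c,\Delta_i)$. The choice $c=\max(\lambda,\Delta_i)$ is then best up to constants, and
$$\Phi_i(\lambda,\mu)\asymp\min\{n_i\Delta_i^2,\ \lambda n_i\Delta_i,\ \mu\sqrt{n_i}\,\Delta_i,\ \mu\}.$$
Together with Theorem 2, this evaluates the separation up to constants for every design.

## 5 The majority of the groups and the majority of the observations

For large groups the separation is governed by a trimmed sum.

**Lemma 3.** Let the entries of each group be independent and identically distributed. Let $v_i$ be the total variation distance between the laws of one entry of group $i$ under $\theta$ and $\theta'$. For an integer $0\le R\le m$, let $W_R$ be the sum of the numbers $n_iv_i$ without the $R$ largest. Then $W_R\le S$ implies $D(\theta,\theta';R,S)=0$. Conversely, $D(\theta,\theta';R,S)\le t$ implies
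$$W_R\le S+\sqrt{mn}+\sqrt{2nt}.$$

In logistic regression with a design in general position, $W_R>0$ for all $\beta\ne\beta'$ exactly when $R\le m-p$. This is the kind of count made by $d$-fullness. The size of $W_R$ also tells how many single observations must be changed.

We give the complete solution for a common success probability $\pi$, known to lie in a compact subinterval of $(0,1)$ of length $d>0$. Let $N(R)$ be the number of trials left after the $R$ largest groups are deleted. Consider a sequence of designs with $m\to\infty$, $n/m\to\infty$ and
$$N(\lfloor(1-u)m\rfloor)/n\to L(u),\qquad 0\le u\le1 .$$
We assume that $L$ is continuous, and positive on $(0,1]$. It is the limiting Lorenz curve of the group sizes. It is convex, with $L(0)=0$ and $L(1)=1$.

A function $B(\varepsilon,\delta)$ on $[0,1/2)\times[0,1]$ is a *bias bound* for a sequence of estimators if the following holds for every $\varepsilon,\delta$ and $\xi>0$. With probability tending to one, uniformly in $\pi$, the error is at most $B(\varepsilon,\delta)+\xi$ at all $(\lfloor\varepsilon m\rfloor,\lfloor\delta n\rfloor)$-contaminations.

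**Theorem 4.** Under these assumptions:

(i) Every bias bound satisfies
$$B(\varepsilon,\delta)+B(\varepsilon',\delta')\ge\min\Big\{d,\frac{\delta+\delta'}{L(1-\varepsilon-\varepsilon')}\Big\}. \tag{7}$$

(ii) At a given point $(\varepsilon,\delta)$, the smallest possible value of a bias bound is
$$B^*(\varepsilon,\delta)=\min\{d/2,\ \delta/L(1-2\varepsilon)\}.$$

(iii) A finite multiple $AB^*$ is a bias bound for one sequence of estimators if and only if
$$A\ge A(L)=\sup_{0<u\le1}\frac{L(u)}{L(u/2)}.$$

By convexity $A(L)\ge2$, with equality only for $L(u)=u$, that is, for asymptotically equal groups. Sizes spread uniformly between zero and a maximum give $L(u)=u^2$ and $A(L)=4$. If half of the groups are $q\ge1$ times as large as the others, then $A(L)=q+1$.

This answers the objection of Vandev and Neykov. Take any estimator that remains consistent when a fraction $\varepsilon$ of the groups is replaced. By (7), its bias under a fraction $\delta$ of bad trials is at least $\min\{d,\delta/L(1-\varepsilon)\}$, although bias at most $\delta$ would otherwise be possible. Against single errors it therefore does no better, for small $\delta$, than if the largest $\varepsilon m$ groups had never been observed. This part of the defect is shared by all such estimators. The loss of accuracy on clean data can be avoided, in the sense of Remark 1(iii).

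## 6 Appendix

We use two published results.

*Kantorovich duality* (Villani, 2003, Theorem 1.3). For a lower semicontinuous cost $c\ge0$ on a product of Polish spaces, the least expected cost $W_c(Q,Q')$ of a coupling equals $\sup(E_{Q'}f'-E_Qf)$. The supremum is over bounded continuous $f,f'$ with $f'(y')-f(y)\le c(y,y')$.

*The lopsided minimax theorem* (Aubin and Ekeland, 1984, Chapter 6). Let a real function on a product of convex sets be concave in its second argument, and convex and lower semicontinuous with compact sublevel sets in its first. Then the infimum over the first and the supremum over the second may be interchanged.

**Proof of Lemma 1.** For feasible triples and stable $\psi$, the variational inequality gives
$$\Gamma_\alpha(\psi)\le\alpha\sum \mathrm{KL}(Q_i\|P_{\theta,i})+\alpha'\sum \mathrm{KL}(Q_i'\|P_{\theta',i})+\sum E\{\psi_i(U_i')-\psi_i(U_i)\}.$$
The last sum is at most $\mu R+\lambda S$. So the supremum in (3) is at most $D$. It is nonnegative, since $\lambda=\mu=0$ and $\psi=0$ are allowed.

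Let $\mathcal C\subset[0,\infty)^4$ consist of the vectors that dominate the four sums of Definition 3 for some triples. This set is nonempty and convex. Sublevel sets of KL are weakly compact, so joint laws with bounded divergences form a tight family. All four sums are lower semicontinuous. Hence $\mathcal C$ is closed, which proves attainment.

Let $0\le t<D$. Then $(t,t,R,S)\notin\mathcal C$, and strict separation gives nonnegative $\alpha,\alpha',\mu,\lambda$ with
$$\inf_{x\in\mathcal C}(\alpha x_1+\alpha'x_2+\mu x_3+\lambda x_4)>(\alpha+\alpha')t+\mu R+\lambda S .$$
Increase $\alpha,\alpha'$ slightly to make both positive, and normalise to $\alpha+\alpha'=1$. With $c=\min(\mu,\lambda h)$, the left side is
$$\sum_i\inf_{Q,Q'}\{\alpha \mathrm{KL}(Q\|P_{\theta,i})+\alpha'\mathrm{KL}(Q'\|P_{\theta',i})+W_c(Q,Q')\}.$$
By the two quoted results and the Gibbs variational formula, the $i$-th term equals
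$$\sup_{f,f'}\{-\alpha\log E_\theta e^{f/\alpha}-\alpha'\log E_{\theta'}e^{-f'/\alpha'}\}.$$

Given $f,f'$, put $\psi_i(y')=\inf_y\{f(y)+c(y,y')\}$. Then $f'\le\psi_i\le f$, and $\psi_i$ is stable because $c$ is a pseudometric. It is Borel: minimising first over a fixed set of changed entries expresses it as a finite minimum of upper semicontinuous functions. Replacing $f$ and $f'$ by $\psi_i$ does not decrease the last expression. So some stable $\psi$ has $\Gamma_\alpha(\psi)>t+\mu R+\lambda S$. **Q.E.D.**

**Proof of Lemma 2.** Take optimal triples, independent over $i$, and put $T_i=(1-G_i)h(U_i,U_i')$.

(b) Each of the events $\sum G_i>4R$ and $\sum T_i>4S$ has probability at most $1/4$. For any event $F$ we have $Q(F)\log(1/P(F))\le \mathrm{KL}(Q\|P)+\log2$. So each of the events $U\notin\mathcal E$ and $U'\notin\mathcal E'$ has probability at most $(t_0+\log2)/t<1/4$. With positive probability none of the four occurs.

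(a) We give the few groups with large contributions to the adversary, so that the remaining sums concentrate.

Let $\Lambda_i=\log(dQ_i/dP_{\theta,i})(U_i)$ and $k_i=E\Lambda_i$, so that $\sum k_i\le t_0$. Define $\Lambda_i'$ likewise. We have $Ee^{-\Lambda_i}\le1$, and $x-1+e^{-x}\ge x^2/(2+x_+)$ for all real $x$. Therefore, for $c\ge2$,
$$E(\Lambda_i^-)^2\le2k_i,\qquad E\Lambda_i^21\{\Lambda_i\le c\}\le(2+c)k_i,\qquad \Pr(\Lambda_i>c)\le2k_i/c. \tag{8}$$

Put $k=36\tau^{-2}$ and $c=2+t_0/k$. Call group $i$ *exceptional* if $\Lambda_i>c$, $\Lambda_i'>c$ or $T_i>S/k$. Let $e_i$ be the probability of this. By (8) and Markov's inequality, $\sum e_i\le4t_0/c+k\le5k$. In each exceptional group replace $U_i,U_i'$ by fresh independent draws from $P_{\theta,i},P_{\theta',i}$. Call the resulting samples $V,V'$.

Let $\Lambda,\Lambda',\bar T$ be the sums of $\Lambda_i,\Lambda_i',T_i$ over the groups that are not exceptional. Let $\bar G$ count the groups that are exceptional or have $G_i=1$. Then $V'$ is a $(\bar G,\bar T)$-contamination of $V$. Each of the four variables is a sum of independent terms. By (8) and the Cauchy–Schwarz inequality,
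$$E\Lambda\le t_0+\sum\sqrt{2e_ik_i}\le t_0+\sqrt{10kt_0},\qquad \operatorname{Var}\Lambda\le4t_0+t_0^2/k,$$
and the same holds for $\Lambda'$. The mean and variance of $\bar G$ are at most $R+5k$. Also $E\bar T\le S$ and $\operatorname{Var}\bar T\le S^2/k$.

Apply Chebyshev's inequality at three standard deviations to each variable. With probability at least $5/9$, all of the following hold:
$$\Lambda,\Lambda'\le(1+\tau/2)t_0+25\sqrt{t_0}/\tau\le a:=(1+\tau)t_0+313\tau^{-3},$$
$$\bar G\le R+5k+3\sqrt{R+5k}\le(1+\tau)R+\kappa,\qquad \bar T\le(1+\tau)S .$$

It remains to change the measure. Fix a set $X$ of groups. On the event that $X$ is the exceptional set, the law of $V$ is dominated by $\prod_{i\in X}e_iP_{\theta,i}\times\prod_{i\notin X}Q_i$. On $\{\Lambda\le a\}$ this measure has density at most $e^a\prod_{i\in X}e_i$ with respect to $P_\theta$. Summing over $X$ gives
$$\Pr(V\notin\mathcal E,\ \Lambda\le a)\le e^{a-t}\prod_i(1+e_i)\le e^{a+5k-t}\le e^{-7}.$$
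The same bound holds for $V'$. Since $2e^{-7}<5/9$, the required pair of samples exists. **Q.E.D.**

The proof of Theorem 2 rests on the next two lemmas. They concern one group with independent entries. We drop the index $i$ and write $E,E'$ for expectations under $\theta,\theta'$. The functional $\Gamma$ is concave, is unchanged by adding constants, and satisfies $\Gamma(f)\le E'f-Ef$.

**Lemma 4.** For entry $j$, the supremum of $\Gamma(f)$ over functions of oscillation at most $c$ is attained by some $f_j=[\ell_j/2]_{[v,v+c]}$ with $-c\le v\le0$. If changing one entry changes $\psi$ by at most $c$, then $\Gamma(\psi)\le H(c)$. The function $H$ is continuous on $(0,\infty)$, and $H(c)/c$ is nonincreasing.

**Proof of Lemma 4.** It suffices to consider $f$ with $\Gamma(f)\ge0$. Add a constant so that $Ee^f=E'e^{-f}=e^{-\Gamma(f)/2}\le1$. Then the range of $f$ lies in an interval $[v,v+c]$ containing zero. With densities $p,p'$, the convex function $pe^x+p'e^{-x}$ is minimised on this interval at $[\ell_j/2]_{[v,v+c]}$. Passing to this statistic does not increase the sum of the two expectations. By the arithmetic–geometric mean inequality it does not increase their product. Continuity in $v$ gives the first assertion.

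For the second, use induction on the number of entries. Put $f(y_1)=\log Ee^{\psi(y_1,\cdot)}$, which has oscillation at most $c$. If $H^\circ$ is the contribution of the other entries to $H(c)$, the induction hypothesis gives $E'e^{-\psi(y_1,\cdot)}\ge e^{-f(y_1)-H^\circ}$. Hence $\Gamma(\psi)\le\Gamma(f)+H^\circ\le H(c)$.

Finally, the first assertion and the concavity of $\Gamma$ show that $H$ is finite and concave, with $H(0)=0$. **Q.E.D.**

**Lemma 5.** Let $0<\lambda\le\mu$. Every $(\lambda,\mu)$-stable $\psi$ has $\Gamma(\psi)\le\frac54\Phi(\lambda,\mu)$. Some twice censored $(\lambda,\mu)$-stable $\psi$ has $\Gamma(\psi)\ge2^{-21}\Phi(\lambda,\mu)$.

**Proof of Lemma 5.** *Upper bound.* We have $\Gamma(\psi)\le\min\{H(\lambda),\mu\}$. This suffices if $H(\lambda)\le\mu^2$. Otherwise, by Lemma 4, there is $c>\lambda$ with $\lambda\sqrt{H(c)}/c=\mu$. Put $a=\lambda/c$. Lemma 4 and Hoeffding's lemma give
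$$H(c)\ge\Gamma(\psi/a)\ge(E'\psi-E\psi)/a-\mu^2/(4a^2).$$
Thus $\Gamma(\psi)\le aH(c)+\mu^2/(4a)=\frac54\mu\sqrt{H(c)}=\frac54\lambda H(c)/c$. Together with $\Gamma(\psi)\le\mu$, this proves the bound.

*Lower bound for $\mu\ge2$.* By Lemma 4, $\Phi\le x:=\min\{H(\lambda),\mu\}$. Let $Z$ be the sum of the $f_j$ for $c=\lambda$, shifted so that $Ee^Z=E'e^{-Z}=e^{-H(\lambda)/2}$. Take $\psi=[Z/2]_{[-\mu/2,\mu/2]}$. Then $e^\psi\le(1+e^Z)/2$ and $e^\psi\le e^{Z/2}+e^{-\mu/2}$. Consequently
$$Ee^\psi\le\min\{(1+e^{-x/2})/2,\ 2e^{-x/4}\}\le e^{-x/17},$$
where the first term is used for $x\le8$ and the second for $x\ge8$. The same bound holds for $E'e^{-\psi}$. So $\Gamma(\psi)\ge2x/17$.

*Lower bound for $\mu<2$.* At $c=2$ the minimum in $\Phi$ equals $\min\{\lambda H(2)/2,\mu\}$, because $\lambda\le\mu$. No larger $c$ does better. Let $c\in[\lambda,2]$ attain the supremum, and put
$$H=H(c),\qquad a=\lambda/c,\qquad x=\Phi=\min\{aH,\mu\sqrt H,\mu\}.$$
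We may assume $H>0$. Let $Z=\sum f_j$, $\Delta=E'Z-EZ$ and $\sigma^2=\operatorname{Var}Z+\operatorname{Var}'Z$. Then $\Delta\ge H$.

The function $w\mapsto\Gamma(wf_j)$ vanishes at zero and is largest on $[0,1]$ at $w=1$. Its second derivative is minus the sum of two variances under tilted laws, whose densities relative to the original laws are at least $e^{-2}$. Hence $\Gamma(f_j)\ge(\operatorname{Var}f_j+\operatorname{Var}'f_j)/(2e^2)$, and $\sigma^2\le16H$.

Let $J=[EZ-c-2\sigma,\ E'Z+c+2\sigma]$. Change the laws of the entries from $\theta$ to $\theta'$ one at a time. At step $j$, condition on the other entries. The conditional mean of $[Z]_J$ cannot decrease, because $f_j$ is nondecreasing in the likelihood ratio. With probability at least $3/4$, the sum of the other terms is within $2\sigma$ of its mean. In that case $Z\in J$ for every value of entry $j$, and the increase is exactly $E'f_j-Ef_j$. Summing over the steps gives
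$$E'[Z]_J-E[Z]_J\ge\tfrac34\Delta,\qquad |J|\le\Delta+2c+16\sqrt H .$$

Divide $J$ into at most $2\max\{1,a|J|/\mu\}$ intervals of length at most $\mu/a$. The versions of $Z$ censored to these intervals add up to $[Z]_J$ plus a constant. For one of them, $J'$, the stable statistic $\psi=a[Z]_{J'}$ therefore satisfies
$$E'\psi-E\psi\ge\tfrac38\min\{a\Delta,\ \mu\Delta/|J|\}\ge x/128 .$$
Here we used $\Delta\ge H$ and $\mu/c\ge a$. Moreover,
$$\operatorname{Var}\psi+\operatorname{Var}'\psi\le16\min\{a^2H,\mu^2\}\le32x .$$
Recall that $\log Ee^X\le EX+\operatorname{Var}X$ when $|X-EX|\le1$. With $w=2^{-13}$ we obtain $\Gamma(w\psi)\ge x(w/128-32w^2)=2^{-21}x$. **Q.E.D.**

**Proof of Theorem 2.** Since $h$ is integer valued, it is enough to take $0<\lambda\le\mu$ in (3). Jensen's inequality gives $\Gamma_\alpha(\psi)\le\Gamma(\psi)$, while $\Gamma_{1/2}(\psi/2)=\Gamma(\psi)/2$. Both functionals are additive over groups. Lemmas 1 and 5 now give the two inequalities with $C=2^{23}$.

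Suppose that $D(\theta,\theta';CR,CS)>Cu$. Then some stable $\psi$ has $\Gamma(\psi)>C(u+\mu R+\lambda S)$. By Lemma 5, a twice censored $(\lambda,\mu)$-stable $\psi^*$ has $\Gamma_{1/2}(\psi^*/2)>u+\mu R+\lambda S$. Use these statistics, for these pairs of centres, in the proof of Theorem 1(i). Two accepted pairs then satisfy $D(\theta,\theta';C(b+b'))\le(1+\tau)Cu+1\le Ct^+$. The rest of that proof is unchanged. **Q.E.D.**

**Proof of Theorem 3.** Divide $[-M,M]$ into intervals of length at most $1/n$, using at most $2Mn$ cut points. Put two parameters in the same cell if, for each $i$, their logits lie in the same interval. The log-probability of one trial is 1-Lipschitz in the logit. So the likelihood ratio of the whole sample lies in $[e^{-1},e]$ within a cell, which gives (1).

As $F$ is monotone, the cells are determined by the signs of $q\le2Mmn$ affine functions of $\beta$. These have at most $(2q+1)^p\le(5Mmn)^p$ sign patterns.

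Now take a stable $\psi_i$. Averaging it over permutations of the trials preserves stability and, by concavity, does not decrease $\Gamma_\alpha$. So we may regard it as a function of the count. Extend it to a $\lambda$-Lipschitz function on the line with the same infimum and supremum. Add a constant to make the two expectations in $\Gamma_\alpha(\psi_i)$ equal, and let $J$ be an interval of length $\mu$ containing the range.

Let $p,p'$ be the two binomial probability functions. For any function $\chi$, the weighted arithmetic–geometric mean inequality gives
$$e^{-\Gamma_\alpha(\chi)}\le\sum_y\{\alpha p(y)e^{\chi(y)/\alpha}+\alpha'p'(y)e^{-\chi(y)/\alpha'}\},$$
with equality for $\chi=\psi_i$. Each summand is convex in $\chi(y)$ and is smallest at $l(y)=\alpha\alpha'\log(p'(y)/p(y))$. Thus any $\chi$ lying pointwise between $\psi_i$ and $l$ is at least as good as $\psi_i$.

The function $l$ is affine, with slope $\alpha\alpha'(\eta_i'-\eta_i)$. If this slope is at most $\lambda$ in absolute value, take $\chi=[l]_J$. Otherwise $l$ and $\psi_i$ meet at exactly one real point $y_0$, and we take $\chi(y)=[\psi_i(y_0)+a_i(y-y_0)]_J$. In both cases $\chi$ is stable, lies between $\psi_i$ and $l$, and has the form (6) up to a constant. **Q.E.D.**

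**Proof of Lemma 3.** If $W_R\le S$, take $Q_i=P_{\theta,i}$ and $Q_i'=P_{\theta',i}$. Put $G_i=1$ on the $R$ omitted groups. On the others put $G_i=0$ and couple each entry maximally. This shows $D=0$.

Conversely, take optimal triples. For each $i$ choose a set whose probabilities $p_i,p_i'$ for one entry differ by $v_i$. Let $X_i,X_i'$ count the entries of $U_i,U_i'$ in this set. Then
$$(1-G_i)n_iv_i\le(1-G_i)h(U_i,U_i')+|X_i-n_ip_i|+|X_i'-n_ip_i'| .$$
The bounded differences bound for the moment generating function and the variational inequality give
$$E|X_i-n_ip_i|\le\tfrac12\sqrt{n_i}+\sqrt{n_i\mathrm{KL}(Q_i\|P_{\theta,i})/2},$$
and likewise for $X_i'$. Sum over $i$ and apply the Cauchy–Schwarz inequality. The right side becomes at most $S+\sqrt{mn}+\sqrt{2nt}$. The left side is at least $W_R$, since $0\le EG_i\le1$ and $\sum EG_i\le R$. **Q.E.D.**

**Proof of Theorem 4.** By monotonicity and the continuity of $L$,
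$$\max_R|N(R)/n-L(1-R/m)|\to0. \tag{9}$$

(i) Let $b,b'$ be the two budgets. Take $\pi,\pi'$ with $|\pi-\pi'|L(1-\varepsilon-\varepsilon')<\delta+\delta'$. Couple the trials independently, so that each differs with probability $|\pi-\pi'|$. By (9) and Chebyshev's inequality, with probability tending to one there are at most $s+s'$ differences outside the $r+r'$ largest groups. The two samples then have a common contamination. Both bias bounds apply to it with probability tending to one. Hence $|\pi-\pi'|\le B(\varepsilon,\delta)+B(\varepsilon',\delta')$, and (7) follows.

Taking $(\varepsilon',\delta')=(\varepsilon,\delta)$ gives the lower bound in (ii). For the necessity in (iii), take $\varepsilon=(1-u)/2$, $\delta'=0$ and a small $\delta>0$, and let $\varepsilon'\uparrow1/2$. Then (7) gives $A\delta/L(u)\ge\delta/L(u/2)$.

For the upper bounds use Theorem 1(i) with $t=\log n$ and $\tau=1$. By Theorem 3, $t^+=O(\log n)$. By Lemma 3, (9) and $m=o(n)$, there is a sequence $\xi_n\to0$ such that, for all integers $R\le m$,
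$$D(\pi,\pi';R,S)\le t^+\quad\text{implies}\quad|\pi-\pi'|\,L(1-R/m)\le S/n+\xi_n .$$
Choose $\gamma_n\to0$ so slowly that $\zeta_n=\xi_n/L(2\gamma_n)\to0$. Consider budgets with $r,r'\le(1/2-\gamma_n)m$. If $D(\pi,\pi';b+b')\le t^+$, then $|\pi-\pi'|$ exceeds the right side of (7), evaluated at $r/m,\ s/n,\ r'/m,\ s'/n$, by at most $\zeta_n$.

For (ii), take $\rho=B^*(r/m,s/n)+\zeta_n$ at the given budget and $\rho=\infty$ at the others. This satisfies the condition of Theorem 1(i).

For (iii), let $A\ge A(L)$. We check that $AB^*$ satisfies (7). If one of the two values of $B^*$ is $d/2$, this follows from $A\ge2$. Otherwise, $1-\varepsilon-\varepsilon'\ge(1-2\varepsilon)/2$ gives
$$\frac\delta{L(1-\varepsilon-\varepsilon')}\le\frac{A\delta}{L(1-2\varepsilon)},$$
and we add the same inequality for $(\varepsilon',\delta')$.

So Theorem 1(i) applies to $\rho=AB^*(r/m,s/n)+\zeta_n$ for $r\le(1/2-\gamma_n)m$, with $\rho=\infty$ for larger $r$. Since $B^*$ is continuous, the resulting estimators have the bias bound $AB^*$. **Q.E.D.**
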